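# Effective Sample Size for $L^1$ Consistency of Kernel and Cauchy-Transformation Density Estimators under Strong Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a stationary strongly mixing sequence in $\mathbb R^d$ with an arbitrary marginal density, and put $A_n=\sum_{k\le n}\alpha(k)/k$. We prove that the kernel density estimator converges in $L^1$ almost surely if $h\to0$ and $nh^d\exp(-C_0A_n)\to\infty$, where $C_0$ is an absolute constant. On the line, with a symmetric density as kernel, the same holds for the Cauchy-transformation estimator. For mixing rates obeying a mild regularity condition, a counterexample shows that only the value of $C_0$ can be improved. Among such rates, the classical conditions $h\to0$, $nh^d\to\infty$ therefore guarantee consistency exactly when $\sum\alpha(k)/k<\infty$. We also find the minimax $L^1$ rate for compactly supported Hölder densities when $\alpha(k)=O(k^{-\delta})$, $0<\delta<1$.

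**Keywords:** kernel density estimator, Cauchy-transformation, strong mixing, strong consistency, effective sample size, convergence rate.

## 1 Introduction

Let $(X_t)_{t\in\mathbb Z}$ be a strictly stationary sequence in $\mathbb R^d$ whose marginal law $\mu$ has a density $f$. It is strongly mixing if

$$\alpha(n)=\sup\{|P(A\cap B)-P(A)P(B)|:\ A\in\sigma(X_t,t\le0),\ B\in\sigma(X_t,t\ge n)\}$$

tends to zero. With $K_h=h^{-d}K(\cdot/h)$, the Parzen–Rosenblatt estimator is

$$\hat f_n(x;h)=\frac1n\sum_{t=1}^nK_h(x-X_t).\tag{1.1}$$

For $d=1$, Ruppert and Cline [14] smooth the data after transforming them by an estimate of their distribution function $F$. To avoid boundary effects, Horng [9] uses $T=\tan[\pi(F-\frac12)]$, which gives $T(X_t)$ the Cauchy density $q$. The ideal and feasible estimators are

$$\tilde f_T(x;h)=\frac{T'(x)}n\sum_{t=1}^nK_h(T(x)-T(X_t)),\tag{1.2}$$

$$\hat f_T(x;h)=\frac{\hat T'(x)}n\sum_{t=1}^nK_h(\hat T(x)-\hat T(X_t)).\tag{1.3}$$

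Here $\hat T=\tan[\pi(\hat F-\frac12)]$ and $\hat F(x)=\int_{-\infty}^x\hat f_n(y;h)dy$, as in Remark 2 of [9]. Each estimator is zero where its transformation is infinite.

Horng asserts uniform strong consistency under the minimal conditions $h\to0$, $nh\to\infty$ and the mixing condition of Cai and Roussas [3],

$$\sum_n n^{-1}\alpha(n)\log n\,(\log\log n)^{1+r}<\infty\quad\text{for some }r>0.\tag{1.4}$$

His argument passes through uniform consistency of (1.2), which fails even for independent standard exponential data. In that case $T'(x)\ge e^x/\pi$. If $K\ge0$ and $K(0)>0$, the value of (1.2) at the largest observation is therefore at least of order $1/h$ in probability. The underlying question remains: can a merely logarithmic mixing rate allow every bandwidth that works for independent data? We answer it in the $L^1$ norm, which is invariant under monotone transformations.

For independent data, Devroye [7] proved that $h\to0$ and $nh^d\to\infty$ give strong $L^1$ consistency for every $f$, and are necessary when $K$ is a density. No estimator is consistent for all ergodic sequences (Adams and Nobel [1]). Consistency in $L^1$ under mixing was studied by Tran [15] and by Györfi and Masry [8]. Without conditions on joint densities, the best published tool we know is the bound

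$$\int\operatorname{Var}\hat f_n\le\frac{C\|K\|_2^2}{nh^d}\Big(1+\sum_{k=1}^n\alpha(k)\Big);\tag{1.5}$$

see Rio [12, Chapter 1]. Dedecker and Merlevède [5] give bounds of the same form for other dependence coefficients.

Inequality (1.5) charges a factor $\sum_{k\le n}\alpha(k)$ for dependence. We show that, for $L^1$ consistency, the worst-case factor is exponential in

$$A_n=\sum_{k=1}^n\frac{\alpha(k)}k.$$

For example, if $\alpha(k)\asymp(\log k)^{-2}$, then (1.5) requires $h^d(\log n)^2\to\infty$, whereas $nh^d\to\infty$ is in fact enough.

The series $\sum\alpha(k)/k$ has an analogue in Berbee's work on the strong law [2]. Exponential factors of this kind are familiar under $\rho$-mixing, from Ibragimov's doubling argument [10]. Under strong mixing that argument needs a truncation at every scale, and the truncation errors need not be summable. Our main device, Lemma 3.4, confines them all to one event of small probability.

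Section 2 states the results, and Section 3 contains the proofs.

## 2 Strong Consistency

We use the following assumptions.

(A1) $(X_t)$ is strictly stationary and strongly mixing, with marginal density $f$.

(A2) $K$ is integrable and $\int K=1$.

(A3) $h_n\le h_n'$, $h_n'\to0$ and $nh_n^d\exp(-C_0A_n)\to\infty$.

**Theorem 2.1.** There is an absolute constant $C_0$ such that (A1)–(A3) imply

$$\sup_{h_n\le h\le h_n'}\|\hat f_n(\cdot\,;h)-f\|_1\to0\quad\text{almost surely.}\tag{2.1}$$

If $d=1$ and $K$ is a symmetric probability density, (2.1) also holds for $\tilde f_T$ and $\hat f_T$.

**Remark 1.** No smoothness, moments or joint densities are assumed. The supremum allows any data-driven bandwidth in $[h_n,h_n']$. Under (1.4), $A_n$ is bounded, so the consistency asserted in [9] holds in $L^1$ for (1.2) and (1.3).

Call a sequence $\bar\alpha(n)\in(0,1]$ a *regular rate* if it is nonincreasing, tends to zero, and $n^{1/4}\bar\alpha(n)$ is nondecreasing. Write $\bar A_n=\sum_{k\le n}\bar\alpha(k)/k$.

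**Theorem 2.2.** There is an absolute constant $c_0>0$ with the following property. Let $\bar\alpha$ be a regular rate with $\bar A_n\to\infty$, and let $f$ be any density. Then there is a sequence satisfying (A1), with $\alpha(n)\le\bar\alpha(n)$ for all $n\ge1$, such that for every probability density $K$,

$$E\|\hat f_n(\cdot\,;h)-f\|_1\to2\quad\text{whenever}\quad nh^d\exp(-c_0\bar A_n)\to0.\tag{2.2}$$

**Corollary 2.3.** Let $\bar\alpha$ be a regular rate and $K$ a probability density. The following are equivalent.

(i) $\sum\bar\alpha(k)/k<\infty$.

(ii) Whenever (A1) holds, $\alpha\le\bar\alpha$, $h_n\to0$ and $nh_n^d\to\infty$, we have $\|\hat f_n(\cdot\,;h_n)-f\|_1\to0$ almost surely.

(iii) Statement (ii) holds with convergence in probability.

**Remark 2.** For regular rates of order $(\log k)^{-\beta}$, dependence imposes no extra bandwidth condition if $\beta>1$. The critical size of $\log(nh^d)$ is of order $\log\log n$ if $\beta=1$, and of order $(\log n)^{1-\beta}$ if $0<\beta<1$.

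For convergence rates, let $\mathcal F$ be the class of densities that vanish outside $[0,1]^d$ and have Hölder norm of order $s>0$ on $\mathbb R^d$ at most $L$.

**Theorem 2.4.** Assume (A1), $f\in\mathcal F$ and $\alpha(k)\le bk^{-\delta}$, where $b>0$ and $0<\delta<1$. Let $K$ be bounded and compactly supported, with integral one and vanishing moments of all positive orders below $s$. For $h=n^{-\delta/((1+\delta)s+\delta d)}$,

$$E\|\hat f_n(\cdot\,;h)-f\|_1=O\big(n^{-\delta s/((1+\delta)s+\delta d)}\big)\tag{2.3}$$

uniformly over these sequences. If $L$ exceeds a constant depending on $s$ and $d$, no estimator has a smaller order of maximal risk.

**Remark 3.** Inequality (1.5) gives only the slower rate $n^{-\delta s/(2s+d)}$.

As an application, let $d=1$ and consider the hazard function $H=f/(1-F)$. Put $\hat H=\hat f_T(\cdot\,;h_n)/(1-F_n)$, where $F_n$ is the empirical distribution function.

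**Corollary 2.5.** Assume (A1)–(A3), with $K$ a symmetric probability density. If $F(x)<1$, then $\int_{-\infty}^x|\hat H-H|\to0$ almost surely.

## 3 Proofs

Unless otherwise stated, $C$ denotes an absolute constant that may change from line to line. We work on the canonical space with shift $\tau$. Time intervals consist of consecutive integers, and the dyadic ones have the form $[k2^j,(k+1)2^j)$. For a random variable $V$ write

$$\operatorname{av}_IV=|I|^{-1}\sum_{t\in I}V\circ\tau^t.$$

Set $\alpha(0)=1$, $\gamma_j=2^{-j}\sum_{0\le k<2^j}\alpha(k)$ and $\Gamma_j=\gamma_0+\dots+\gamma_j$. Then $\gamma_j$ decreases to zero, $\Gamma_j=o(j)$, and

$$\max\{2^{-j},\alpha(2^j)\}\le\gamma_j,\qquad\sum_{r=0}^j2^{r-j}\alpha(2^r)\le2\gamma_j,\qquad1\le\Gamma_j\le2+2A_{2^j}.\tag{3.1}$$

Given a finite Borel partition of $\mathbb R^d$ with cells $c$, put

$$p_c=\mu(c),\quad N_c(I)=\#\{t\in I:X_t\in c\},\quad\hat p_c(I)=\frac{N_c(I)}{|I|},\quad Z(I)=\sum_c|\hat p_c(I)-p_c|.$$

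Cells of probability zero are ignored. Seven lemmas precede the proofs of the theorems.

**Lemma 3.1** (Dehling and Philipp [6]). Let $U,V$ be bounded random elements of a separable real Hilbert space, depending on $(X_t)_{t\le0}$ and $(X_t)_{t\ge g}$ respectively. Then

$$|E\langle U,V\rangle-\langle EU,EV\rangle|\le C\alpha(g)\|U\|_\infty\|V\|_\infty.$$

The next lemma is an integrated, multiscale form of the inequality of Volkonskii and Rozanov [16].

**Lemma 3.2.** Let $\nu$ be a $\sigma$-finite Borel measure on a Euclidean space. Let $\chi_t(\omega,x)$, $0\le t<2^J$, be measurable complex functions of modulus at most one, and put $\Pi_I=\prod_{t\in I}\chi_t(\omega,X_t)$. Suppose that, for a nondecreasing function $b$ and all intervals $I\subset[0,2^J)$,

$$\int|1-\Pi_I|^2d\nu\le2^{-J}|I|\,b(|I|)\quad\text{almost surely.}$$

Let $\varphi_j(\omega)$ be the product of $E\Pi_I$ over the dyadic $I\subset[0,2^J)$ of length $2^j$. Then, for $0\le j<J$,

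$$\int|\varphi_{j+1}-\varphi_j|\,d\nu\le C\sum_{r=0}^j2^{r-j}\alpha(2^r)b(2^r).$$

**Proof.** The integrand is at most the sum of $|E\Pi_{I'}\Pi_{I''}-E\Pi_{I'}E\Pi_{I''}|$ over the $2^{J-j-1}$ pairs of halves $I',I''$ of dyadic intervals of length $2^{j+1}$.

Starting from the end next to $I''$, cut $I'$ into pieces $L_0,\dots,L_j$ of lengths $l_0=1$ and $l_r=2^{r-1}$ for $r\ge1$. Then

$$\Pi_{I'}-1=\sum_ru_r,\qquad u_r=(\Pi_{L_r}-1)\prod_{r'>r}\Pi_{L_{r'}}.$$

Write $\Pi_{I''}-1=\sum_sv_s$ symmetrically. The times entering $u_r$ and $v_s$ are at least $l=\max(l_r,l_s)$ apart. Multiply $u_r$ by a suitable deterministic function of $\omega$ of modulus one, and apply Lemma 3.1 in $L^2(\nu)$, regarded as a real space. This gives

$$\int|Eu_rv_s-Eu_rEv_s|\,d\nu\le C2^{-J}\sqrt{l_rl_s}\,\alpha(l)b(l).$$

Summing first over the smaller index proves the lemma. ∎

A *count functional of level $j$* is a variable of the form

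$$\Psi=\sum_c\int\big(1-e^{-uN_c([0,2^j))}\big)\nu_c(du),$$

where the $\nu_c$ are finite measures on $(0,\infty)$ with $\int u\,\nu_c(du)\le2^{-j}$. It lies in $[0,1]$, and changing one observation changes it by at most $2^{-j}$.

**Lemma 3.3.** Every count functional of level $j$ satisfies $\operatorname{Var}\Psi\le C\gamma_{\lfloor j/2\rfloor}^{1/2}$.

**Proof.** Put $\gamma=\gamma_{\lfloor j/2\rfloor}$ and $r=\lfloor\log_2(1/\gamma)\rfloor\le j/2$. For $\lambda\in\{1,2\}$, let $\nu$ be the joint law of independent compound Poisson variables $\omega_c$ with Lévy measures $\lambda\nu_c$. Take $\chi_t(\omega,x)=e^{-\omega_c}$ for $x\in c$. Then

$$\int\Pi_{[0,2^j)}\,d\nu=e^{-\lambda\Psi},\qquad\int|1-\Pi_I|^2d\nu\le\int(1-\Pi_I)\,d\nu\le2^{1-j}|I|.$$

Let $\Psi^*$ be computed from $2^r$ independent copies of a block of length $2^{j-r}$. Lemma 3.2 and (3.1) give $|Ee^{-\lambda\Psi}-Ee^{-\lambda\Psi^*}|\le Cr\gamma$. The Efron–Stein inequality gives $\operatorname{Var}e^{-\Psi^*}\le2^{-r}$. Hence

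$$\operatorname{Var}\Psi\le e^2\operatorname{Var}e^{-\Psi}\le C(r\gamma+2^{-r})\le C\gamma^{1/2}.\qquad∎$$

These variance bounds need not be summable over the levels. The next lemma replaces a union bound by applying the mixing condition to all levels at once.

**Lemma 3.4.** For each $\theta\in(0,1)$ there is $w^*$, depending only on $\theta$ and the sequence $\alpha$, with the following property. Let $\Psi_1,\Psi_2,\dots$ be finitely or infinitely many count functionals, possibly for different partitions. Suppose their levels $j_\ell$ satisfy, for some integers $w_\ell$,

$$j_1\ge w^*,\qquad j_{\ell+1}=j_\ell+8w_\ell,\qquad w_\ell\ge\max\{w^*,\Gamma_{j_\ell}^{1/2}\}.$$

Then there is an event $W$ with $P(W)\le\theta$ such that, for every $\ell$ and every interval $I$ with $|I|\ge2^{j_{\ell+1}}$,

$$\operatorname{av}_I|\Psi_\ell-E\Psi_\ell|\le\theta+\operatorname{av}_I1_W.\tag{3.2}$$

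**Proof.** Put $\eta=\theta/9$, $m_\ell=2^{j_\ell}$, $g_\ell=\gamma_{\lfloor j_\ell/2\rfloor}$ and $G_\ell=\{|\Psi_\ell-E\Psi_\ell|>\eta\}$. By Lemma 3.3, $P(G_\ell)\le C\eta^{-2}g_\ell^{1/2}$.

*Step 1: one level.* We recursively construct events

$$W_\ell\subset G_\ell':=G_\ell\setminus(W_1\cup\dots\cup W_{\ell-1}),$$

with $W_\ell$ depending only on $X_t$, $|t|\le m_{\ell+1}$. Thus $G'_\ell$ depends only on $X_t$, $|t|\le m_\ell$.

Fix $\ell$, and let $b=\lceil4/\eta\rceil$ and $M_s=3b\,32^sm_\ell$. Define

$$u(I)=(\operatorname{av}_I1_{G_\ell'}-\eta)_+,\qquad E_s=Eu(I)^2\quad\text{for }|I|=M_s.$$

Take $w^*$ large enough that $M_{w_\ell}+m_\ell\le m_{\ell+1}$.

Suppose $|I|=M_0$ and $u(I)>0$. The average of $1_{G'_\ell}$ then exceeds $\eta/2$ on at least three of the $b$ consecutive pieces of $I$ of length $3m_\ell$. Two of these are nonadjacent, so

$$E_0\le b^2\{(2P(G_\ell)/\eta)^2+\alpha(m_\ell)\}\le C_\eta g_\ell.$$

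If $E_{s+1}\le E_s/2$ for all $0\le s<w_\ell$, set

$$W_\ell=B_\ell^-=B_\ell^+=\emptyset,\qquad M(\ell)=M_{w_\ell},\qquad e_\ell=E_{w_\ell}\le C_\eta2^{-w_\ell}g_\ell.$$

Otherwise choose $s<w_\ell$ with $E_{s+1}>E_s/2$, and set $M(\ell)=M_s$, $e_\ell=E_s$. Split an interval $I$ of length $32M_s$ into consecutive pieces $I_1,\dots,I_{32}$ of equal length. Let $u^*$ be the fifth largest of the numbers $u_r=u(I_r)$. By convexity,

$$u(I)\le\frac1{32}\sum_ru_r\le u^*+\frac1{16}\Big(\sum_ru_r^2\Big)^{1/2}.$$

Thus $E_{s+1}\le2E(u^*)^2+E_s/4$, and $E(u^*)^2>E_s/8$. Writing second moments as integrals of tail probabilities, we find $v\in(0,1)$ with

$$16\,P((u^*)^2>v)\ge P(u_1^2>v)+E_s.$$

Among any five pieces, three are pairwise nonadjacent. So there are fixed nonadjacent indices $r_1<r_2<r_3$ such that $u_{r_1}^2,u_{r_2}^2,u_{r_3}^2$ all exceed $v$ with probability at least $32^{-3}P((u^*)^2>v)$. On this event, $1_{G'_\ell}\circ\tau^t=1$ for more than a fraction $\eta$ of the times $t\in I_{r_2}$. Hence, for some fixed $t\in I_{r_2}$, adding the requirement $1_{G'_\ell}\circ\tau^t=1$ retains at least a fraction $\eta$ of the probability.

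Translate $I$ so that this $t$ is $0$, and define

$$B_\ell^-=\{u_{r_1}^2>v\},\qquad B_\ell^+=\{u_{r_3}^2>v\},\qquad W_\ell=B_\ell^-\cap G'_\ell\cap B_\ell^+.$$

With $c_\eta=2^{-19}\eta$, we have

$$P(W_\ell)\ge c_\eta\{P(B_\ell^\pm)+e_\ell\}.\tag{3.3}$$

The event $W_\ell$ depends only on the permitted times. Moreover $B_\ell^-$ depends only on times $t\le-m_\ell$, and $B_\ell^+$ only on times $t\ge m_\ell$.

*Step 2: all levels together.* The $W_\ell$ are disjoint. By (3.3), $\sigma_L=\sum_{\ell\le L}P(W_\ell)$ satisfies

$$\sigma_L\le P\Big(\bigcup_{\ell\le L}B_\ell^-\cap\bigcup_{\ell\le L}B_\ell^+\Big)\le(\sigma_L/c_\eta)^2+\alpha(m_1).$$

Fix $0<\kappa\le c_\eta^2/4$. For large $w^*$, we have $P(G_\ell)\le\kappa$ for all $\ell$ and $\alpha(m_1)\le\kappa/2$. If $\sigma_{L-1}\le\kappa$, then $\sigma_L\le2\kappa$, and the display gives $\sigma_L\le\sigma_L/2+\kappa/2$. By induction, $\sigma_L\le\kappa$ for all $L$. Also,

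$$\sum_\ell2^{-w_\ell}g_\ell\le2^{1-w^*/2}\sum_j\gamma_j2^{-\sqrt{\Gamma_j}/2}\le2^{1-w^*/2}\int_0^\infty2^{-\sqrt x/2}dx.$$

Consequently $\sum_\ell e_\ell\le\kappa/c_\eta+C_\eta2^{-w^*/2}$.

*Step 3: the exceptional event.* Let $W'_\ell$ be the event that $\operatorname{av}_I1_{G'_\ell}>4\eta$ for some interval $I\ni0$ of length $M(\ell)$. On this event, $u>\eta$ on $(-M(\ell),0]$ or on $(0,M(\ell)]$. Hence $P(W'_\ell)\le2e_\ell/\eta^2$. Put $W=\bigcup_\ell(W_\ell\cup W'_\ell)$. Taking $\kappa$ small and then $w^*$ large gives $P(W)\le\theta$.

On an interval $I$ of length $M(\ell)$, either $\operatorname{av}_I1_{G'_\ell}\le4\eta$ or $\operatorname{av}_I1_W=1$. In both cases $\operatorname{av}_I1_{G_\ell\setminus W}\le4\eta$. On any longer interval this average is at most $8\eta$. Now (3.2) follows from $|\Psi_\ell-E\Psi_\ell|\le\eta+1_{G_\ell\setminus W}+1_W$. ∎

We next show that few observations fall in overcrowded cells.

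**Lemma 3.5.** There is an absolute positive integer $C_1$ such that the following holds for every $s\ge1$ and every integer $a\ge a_0(s,\alpha)$. Let $i\ge0$ be an integer and $J=i+C_1a$. If all $p_c\le2^{-i}$ and $\Gamma_J\le a$, then for $|I|=2^J$,

$$E\sum_c\hat p_c(I)\,1\{\hat p_c(I)>2^{a/s-i}\}\le55\cdot2^{-s}.$$

**Proof.** Put $\varepsilon=s^2/a\le\frac12$, $\Theta=2^{C_1a+a/s}$ and $B=\Theta^\varepsilon=2^{C_1s^2+s}$. Note that $B$ does not depend on $a$. Let $\nu(du)=\varepsilon u^{-2-\varepsilon}du$ on $(1/\Theta,1)$, so that $\int u\,d\nu=B-1$. Define

$$\phi(z)=z+\int(e^{-uz}-1+uz)\,d\nu,\qquad Y(I)=\frac1{|I|}\sum_c\phi(N_c(I)).$$

Then $1\le Y\le B$, and $1-Y([0,2^j))/B$ is a count functional of level $j$. We have

$$\int(1-e^{-uz})^2d\nu\le3\varepsilon z\min(z,\Theta)^\varepsilon\quad(z\ge0),\qquad\phi(z)\ge e^{-1}z\min(z,\Theta)^\varepsilon\quad(z\ge1).\tag{3.4}$$

The first bound follows from $1-e^{-x}\le\min(x,1)$. The second follows from $e^{-x}-1+x\ge x/e$ for $x\ge1$.

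Regard $U(I)=(1-e^{-uN_c(I)})_{c,u}$ as an element of $\bigoplus_cL^2(\nu)$. By (3.4), $\|U(I)\|^2\le9\varepsilon|I|Y(I)$. If $I$ has halves $I',I''$, then

$$D(I):=Y(I)-\frac{Y(I')+Y(I'')}2=\frac{\langle U(I'),U(I'')\rangle}{|I|}\in[0,5\varepsilon B].\tag{3.5}$$

Thus $y_j=EY([0,2^j))$ is nondecreasing, and $y_0=\phi(1)\le2$. Call an interval of length $2^j\le2^J$ *bad* if $Y(I)>y_j+1$.

*Step 1: locating the bad intervals.* Let $w=\lceil\sqrt a\rceil$. Apply Lemma 3.4 with $\theta=1/(4B^2)$, the levels $j_\ell=8\ell w\le J$, and $\Psi_\ell=1-Y([0,2^{j_\ell}))/B$. Since $\varepsilon w\to0$ as $a\to\infty$, (3.5) shows that no interval with $j\le16w$ is bad when $a$ is large.

Now let $|I|=2^j$ with $j_{\ell+1}\le j<j_{\ell+2}$, and put $m=2^{j_\ell}$. For $0\le t<m$ we have $|Y(I+t)-Y(I)|\le B2^{-8w}$. By (3.5), $Y(I+t)$ exceeds the mean of $Y$ over its consecutive pieces of length $m$ by at most $80\varepsilon Bw$. Averaging over $t$ and using (3.2) gives, for large $a$,

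$$Y(I)\le\operatorname{av}_IY([0,m))+\tfrac14\le y_j+\tfrac12+B\operatorname{av}_I1_W.$$

Every bad interval therefore satisfies $\operatorname{av}_I1_W>1/(2B)$.

*Step 2: a recursion.* For $j\le J$,

$$Y([0,2^j))=y_0+2^{-j}\sum_I|I|D(I),\tag{3.6}$$

where $I$ runs over the dyadic subintervals of length at least two. Call $I$ *exceptional* if it has a bad half. The maximal exceptional intervals $I^*$ are disjoint and satisfy $\operatorname{av}_{I^*}1_W>1/(4B)$. Their expected total length is thus at most $4B\theta2^j=2^j/B$. Since $\sum_{I\subset I^*}|I|D(I)\le B|I^*|$, exceptional intervals contribute at most $1$ to the expectation of (3.6).

Consider any $I$ with halves $I',I''$ of length $m=2^r$. Let $I_1$ consist of the last $g=2^{\lfloor r/2\rfloor}$ points of $I'$, and let $I_0=I'\setminus I_1$. Pointwise,

$$0\le U(I_0)\le U(I')\le U(I_0)+U(I_1).$$

Write $\bar U=U\,1\{\|U\|^2\le18\varepsilon my_r\}$. If $I$ is not exceptional, then

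$$2mD(I)\le\langle\bar U(I_0),\bar U(I'')\rangle+9\varepsilon B\sqrt{gm}.$$

By Lemma 3.1 and positivity, the inner product has expectation at most $\|EU(I'')\|^2+C\alpha(g)\varepsilon my_r$. Jensen's inequality and (3.4) give

$$\|EU(I'')\|^2\le3\varepsilon\sum_c(mp_c)^{1+\varepsilon}\le3\varepsilon m2^{\varepsilon(r-i)}.$$

Insert these bounds in (3.6). The terms containing $\sqrt{gm}$ contribute at most $C\varepsilon B$, which is at most $1$ for large $a$. We obtain

$$y_j\le4+3\cdot2^{\varepsilon(j-i)}+C_2\varepsilon\sum_{r<j}\gamma_{\lfloor r/2\rfloor}y_r,\qquad j\le J.\tag{3.7}$$

The absolute constant $C_2$ does not depend on $C_1$. We now fix $C_1=\lceil3C_2\rceil$.

*Step 3: solving the recursion.* Let $S_j=7+C_2\varepsilon\sum_{r<j}\gamma_{\lfloor r/2\rfloor}y_r$. For $j\le i$, (3.7) gives $y_j\le S_j$. Hence

$$S_i\le7\exp(2C_2\varepsilon\Gamma_J)\le7\cdot2^{C_1s^2}.$$

In (3.7) with $j=J$, the terms $i\le r<J$ total at most $2C_2\varepsilon\Gamma_{C_1a}y_J$. This is at most $y_J/2$ for large $a$, because $\Gamma_{C_1a}=o(a)$. Therefore

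$$y_J\le20\cdot2^{C_1s^2}=20B2^{-s}.$$

By (3.4), the fraction of observations in cells with $N_c(I)>\Theta$ is at most $eY(I)/B$. Since $\Theta2^{-J}=2^{a/s-i}$, the lemma follows. ∎

**Lemma 3.6.** For each $\theta>0$ there is $a_1(\theta,\alpha)$ such that the following holds for all integers $a\ge a_1$ and $i\ge0$. If the partition has at most $2^i$ cells and $\Gamma_{i+C_1a}\le a$, then $EZ(I)\le\theta$ for $|I|=2^{i+(C_1+1)a}$.

**Proof.** Since $\mu$ has no atoms, we may refine the partition into at most $2^{i+1}$ cells of probability at most $2^{-i}$. This can only increase $Z$.

Fix $s\ge1$ and put $J=i+C_1a$, $R=2^{a/s}$. Let $\Phi(x)=x\log x-x+1$ on $[0,2R]$, continued by its tangent line. Then $\Phi$ is convex, $0\le\Phi(x)\le1+x\log2R$, and

$$(\sqrt x-\sqrt y)^2\le8\Big\{\frac{\Phi(x)+\Phi(y)}2-\Phi\Big(\frac{x+y}2\Big)\Big\}+2(x-R)_++2(y-R)_+.\tag{3.8}$$

For $x,y\le2R$ this follows from $\Phi''(z)=1/z$. Otherwise the last two terms already exceed $\max(x,y)$.

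For $|I|=2^j$ put

$$z_j=EZ(I),\qquad\mathcal E_j=2^{-i}E\sum_c\Phi(2^i\hat p_c(I))\in[0,2+\log2R].$$

By convexity, both $z_j$ and $E\sum_c(\hat p_c(I)-R2^{-i})_+$ are nonincreasing in $j$. For adjacent intervals $I',I''$ of length $2^j$ with $j\ge J$, Lemma 3.5 and (3.8) therefore give

$$E\big\|\sqrt{\hat p(I')}-\sqrt{\hat p(I'')}\big\|_2^2\le8(\mathcal E_j-\mathcal E_{j+1})+220\cdot2^{-s}.$$

Both square-root vectors have norm one. Moving $I''$ away from $I'$ by $g=2^{\lfloor j/2\rfloor}$ steps changes its vector by at most $(2g/2^j)^{1/2}$. By Lemma 3.1, replacing $\hat p(I'')$ with an independent copy $\tilde p$ thus changes the left side by at most $C(\alpha(g)+2^{-j/4})$. Moreover,

$$z_j\le E\|\hat p(I')-\tilde p\|_1\le2\Big(E\big\|\sqrt{\hat p(I')}-\sqrt{\tilde p}\big\|_2^2\Big)^{1/2}.$$

Averaging over $J\le j<J+a$ gives $z_{J+a}^2\le C(s^{-1}+2^{-s})+o(1)$ as $a\to\infty$, uniformly in $i$ and the partition. Choose $s$ large, and then $a_1$. ∎

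**Lemma 3.7.** Let $\mathcal P_0,\mathcal P_1,\dots$ be successively finer partitions, where $\mathcal P_i$ has at most $2^i$ cells. Put $C_0=2(C_1+17)$. If $\log_2n-i(n)-C_0A_n\to\infty$, then $Z([1,n])$, computed for $\mathcal P_{i(n)}$, tends to zero almost surely.

**Proof.** For any partition let $\Lambda(I)=\sum_cp_c\exp(-\hat p_c(I)/p_c)-e^{-1}$. This is a convex function of $\hat p$, with Lipschitz constant one in $\ell^1$. Since $e^{-x}\ge e^{-1}\{2-x+\frac12(1-x)_+^2\}$, we have

$$Z(I)^2/(8e)\le\Lambda(I)\le Z(I).\tag{3.9}$$

Also, $1-e^{-1}-\Lambda([0,2^j))$ is a count functional of level $j$: let $\nu_c$ have mass $p_c$ at the point $2^{-j}/p_c$.

Fix $\theta\in(0,1)$ and an integer $a^*\ge\max(a_1,w^*)$ with $2^{-8a^*}\le\theta$. Define

$$a_\ell=a^*+\lceil\Gamma_{j_\ell}\rceil,\qquad j_{\ell+1}=j_\ell+8a_\ell,\qquad i_\ell=j_\ell-(C_1+1)a_\ell,\qquad m_\ell=2^{j_\ell}.$$

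Since $\Gamma_j=o(j)$, we can choose $j_1\ge a^*$ so that all $i_\ell\ge0$. Let $\Lambda_\ell$ refer to $\mathcal P_{i_\ell}$. Lemma 3.6 gives $E\Lambda_\ell([0,m_\ell))\le\theta$.

Let $m_{\ell+1}\le n<m_{\ell+2}$. The vectors $\hat p([1,n])$ and $\operatorname{av}_{[1,n]}\hat p([0,m_\ell))$ differ in $\ell^1$ by at most $2m_\ell/n\le2\theta$. Convexity and Lemma 3.4, with $w_\ell=a_\ell$, give

$$\Lambda_\ell([1,n])\le4\theta+\operatorname{av}_{[1,n]}1_W.$$

By (3.1), $\log_2n-i_\ell\le(C_1+17)(a^*+3+2A_n)$. Hence $\mathcal P_{i_\ell}$ refines $\mathcal P_{i(n)}$ for large $n$. Strong mixing implies ergodicity, so (3.9) and the ergodic theorem yield $\limsup_nZ([1,n])^2\le40e\theta$ almost surely. Let $\theta\to0$ along a sequence. ∎

**Proof of Theorem 2.1.** We reduce kernels to partitions, following Devroye [7]. Fix a positive integer $R$ and $\zeta\in(0,\frac14)$. Let $\mathcal Q_r$ consist of the dyadic cubes of side $2^{-r}$ in $[-R,R)^d$, together with the complement of that set. Let $\mathcal P_i$ be the finest $\mathcal Q_r$ with at most $2^i$ cells, or the trivial partition if there is none.

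Choose $r(n)$ so that $l_n=2^{-r(n)}\in(\zeta^4h_n/2,\zeta^4h_n]$, and let $Z_n$ be $Z([1,n])$ for $\mathcal Q_{r(n)}$. This partition has $O(h_n^{-d})$ cells. Hence (A3) and Lemma 3.7 give $Z_n\to0$ almost surely.

Let $\mu_n$ be the empirical measure, and put $\omega_K(\zeta)=\sup_{|v|_\infty\le\zeta}\|K(\cdot-v)-K\|_1$, which tends to zero with $\zeta$. For a measurable map $S$, let $O$ be the union of the cells whose images under $S$ have sup-norm diameter greater than $\zeta h$. Then

$$\Big\|\int K_h(\cdot-S(y))(\mu_n-\mu)(dy)\Big\|_1\le2\omega_K(\zeta)+\|K\|_1\{Z_n+2\mu(O)\}.\tag{3.10}$$

To see this, replace $S$ on each cell outside $O$ by its value at one point of the cell. On the other cells use $\mu_n(c)+\mu(c)\le|\mu_n(c)-\mu(c)|+2\mu(c)$.

If $S$ is the identity and $h\ge h_n$, then $O$ is the outer cell. The bias $\|K_h*f-f\|_1$ tends to zero as $h\to0$. Letting $n\to\infty$, and then $\zeta\to0$ and $R\to\infty$ along sequences, proves (2.1).

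By a change of variable, $\|\tilde f_T-f\|_1$ equals the $L^1$ error of the kernel estimator of $q$ from the sample $T(X_t)$. The mixing coefficients of that sample are at most $\alpha$, so (2.1) applies.

For $\hat f_T$, the identity $\hat f_n=q(\hat T)\hat T'$ gives

$$\|\hat f_T-\hat f_n\|_1\le\Big\|\int K_h(\cdot-\hat T(y))(\mu_n-\mu)(dy)\Big\|_1+\|\hat f_n-f\|_1+\|K_h*q-q\|_1,$$

where the integrand is zero if $\hat T(y)$ is infinite. We apply (3.10) with $S=\hat T$, including in $O$ any cell on which $\hat T$ takes an infinite value. Discard the following cells:

- the outer cell;
- the cells with $\int_c\hat f_n>l_n/\zeta$, whose total length is at most $\zeta$;
- the remaining cells on which $\hat F$ takes a value outside $[\zeta,1-\zeta]$, whose total $\mu$-measure is at most $2\zeta+2l_n/\zeta+\|\hat f_n-f\|_1$.

On every other cell, $\hat T$ varies by at most $\zeta^{-2}l_n/\zeta\le\zeta h$. Since $\mu$ is absolutely continuous, $\mu(O)$ vanishes in the same iterated limit, uniformly in $h\in[h_n,h_n']$. ∎

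**Proof of Theorem 2.2.** We construct a sequence in which each value recurs along a sparse renewal set. Poisson systems of null recurrent chains appear in Rosiński and Samorodnitsky [13]. Controlling mixing through maximal correlation is a standard method in the constructions of Bradley [4].

*Step 1: the renewal set.* Let $c_0\le1/8$ be a small constant, to be chosen below. Put

$$r(k)=\frac{c_0\bar\alpha(k)}k,\qquad Q(k)=\prod_{i=1}^k(1-r(i)),\qquad p(k)=r(k)Q(k-1),$$

with $Q(0)=1$. Since $Q(k)\le e^{-c_0\bar A_k}\to0$, $p$ is a probability law on the positive integers with tail $Q$. For $1\le x\le g$,

$$Q(x-1)\le Q(g)\exp\Big(2c_0\sum_{i=x}^g\frac1i\Big)\le2Q(g)(g/x)^{1/4}.\tag{3.11}$$

Let $u(k)$ be the renewal sequence of $p$, so that $\sum_{i=0}^ku(i)Q(k-i)=1$. The sequence $Q$ is log-convex, because $r$ is nonincreasing. Kaluza's theorem [11] states that all nonconstant coefficients of $1/\sum_kQ(k)z^k$ are then nonpositive. This series equals $(1-z)\sum_ku(k)z^k$, so $u$ is nonincreasing. Consequently

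$$\sum_{k=0}^gu(k)\le\frac1{Q(g)},\qquad u(k)\le\frac1{(k+1)Q(g)}\quad(k\le g).\tag{3.12}$$

Let $\lambda$ be the stationary $\sigma$-finite renewal measure on sets $S\subset\mathbb Z$. It is the law of the zero set of the two-sided age chain, whose invariant measure is $Q$. Each event $\{t\in S\}$ has mass one, and on it the gaps on both sides of $t$ are independent with law $p$.

Take a Poisson process of triples $(S,\ell,v)$ with intensity $\lambda\otimes\mathrm{Leb}_{(0,\infty)}\otimes\mu$. Among the triples with $t\in S$, select the one with the smallest label $\ell$, and let $X_t$ be its value $v$. This sequence is stationary with marginal law $\mu$.

*Step 2: correlation for one set.* Let $g\ge1$. Let $\phi,\psi\in L^2(\lambda)$ have norm one and depend only on $S\cap(-\infty,0]$ and $S\cap[g,\infty)$ respectively. We claim that

$$\int|\phi\psi|\,d\lambda\le Cc_0\bar\alpha(g).\tag{3.13}$$

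Let $-s$ be the last point of $S$ in $(-\infty,0]$, and $g+t$ the first point in $[g,\infty)$. These two events have masses $Q(s)$ and $Q(t)$. By the renewal property, we may replace $|\phi|$ and $|\psi|$ by their conditional means $\phi_s$ and $\psi_t$. They satisfy $\sum\phi_s^2Q(s)\le1$ and $\sum\psi_t^2Q(t)\le1$.

Decompose according to the first and last points of $S$ in $(0,g)$, if there are any. The integral equals

$$\sum_{s,t\ge0}\phi_s\psi_t\,p(s+g+t)+\sum_{\substack{x,z\ge1,\ k\ge0\\x+k+z=g}}\phi^*(x)u(k)\psi^*(z),\tag{3.14}$$

where $\phi^*(x)=\sum_s\phi_sp(s+x)$ and $\psi^*(z)=\sum_t\psi_tp(t+z)$. We have

$$p(s+g+t)\le c_0\bar\alpha(g)\frac{\sqrt{Q(s)Q(t)}}{s+t+1}.$$

Hilbert's inequality therefore bounds the first sum by $\pi c_0\bar\alpha(g)$.

Next, $p(s+x)\le r(s+x)\sqrt{Q(s)Q(x-1)}$. The Cauchy–Schwarz inequality, regularity of $\bar\alpha$ and (3.11) give

$$\phi^*(x)\le c_0\bar\alpha(x)\sqrt{2Q(x-1)/x}\le2c_0\bar\alpha(g)\sqrt{Q(g)/g}\,(g/x)^{7/8},$$

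and likewise for $\psi^*$. Since $\sum_{x+z=m}(xz)^{-7/8}\le Cm^{-3/4}$, the second sum in (3.14) is at most

$$Cc_0^2\bar\alpha(g)^2Q(g)\sum_{k=0}^{g-2}u(k)\Big(\frac g{g-k}\Big)^{3/4}\le Cc_0^2\bar\alpha(g)^2.$$

Here we used the first bound of (3.12) for $k\le g/2$, and the second for $k>g/2$. This proves (3.13). Fix $c_0$ so that its right side is at most $\bar\alpha(g)$.

*Step 3: mixing.* In the $L^2$ space of the intensity measure, let $\mathcal H^-$ and $\mathcal H^+$ consist of the functions that depend on $S$ only through $S\cap(-\infty,0]$ and $S\cap[g,\infty)$ respectively. By (3.13) and the Cauchy–Schwarz inequality in $(\ell,v)$, their orthogonal projections satisfy $\|P^-P^+\|\le\bar\alpha(g)$.

For square-integrable functionals $V,V'$ of a Poisson process with $\sigma$-finite intensity, the Fock space identity [17, Theorem 1.1] states that

$$\operatorname{Cov}(V,V')=\sum_{k\ge1}\frac1{k!}\langle ED^kV,ED^kV'\rangle,$$

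where $D^k$ is the $k$-fold add-one-point difference. Suppose $V$ depends on $(X_t)_{t\le0}$ and $V'$ on $(X_t)_{t\ge g}$. Then $ED^kV\in(\mathcal H^-)^{\otimes k}$ and $ED^kV'\in(\mathcal H^+)^{\otimes k}$. Since $\|(P^-P^+)^{\otimes k}\|\le\bar\alpha(g)$,

$$|\operatorname{Cov}(V,V')|\le\bar\alpha(g)(\operatorname{Var}V\operatorname{Var}V')^{1/2}.$$

In particular, $\alpha(g)\le\bar\alpha(g)$.

*Step 4: failure of the estimator.* Fix $R>0$. By (3.11), the expected number of triples with $\ell\le R$ and $S\cap[1,n]\ne\emptyset$ is

$$R\sum_{t=0}^{n-1}Q(t)\le3Rne^{-c_0\bar A_n}.$$

Let $O$ be the union of the balls of radius $Rh$ around their values. Under the condition in (2.2), the expected volume of $O$ tends to zero, and hence $E\mu(O)\to0$.

The label selected at any given time is standard exponential, so

$$E\int_O\hat f_n\ge(1-e^{-R})\int_{|x|\le R}K.$$

Finally, $2\ge\|\hat f_n-f\|_1\ge2\int_O(\hat f_n-f)$. Letting $R\to\infty$ proves (2.2). ∎

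**Proof of Corollary 2.3.** Theorem 2.1 shows that (i) implies (ii), without using regularity. Clearly (ii) implies (iii). If (i) fails, take $nh_n^d=\exp(c_0\bar A_n/2)$. Then $nh_n^d\to\infty$, and $h_n\to0$ because $\bar A_n=o(\log n)$. Theorem 2.2 contradicts (iii). ∎

**Proof of Theorem 2.4.** Here constants may depend on $s,d,L,b,\delta$ and $K$.

*Upper bound.* Index the sample by $0,\dots,n-1$, and put $\xi_t(x)=\{K_h(x-X_t)-E\hat f_n(x)\}/n$. These functions vanish outside a fixed bounded set $O$, and satisfy $\|\xi_t\|_1\le C/n$ and $\|\xi_t\|_\infty\le C/(nh^d)$.

Let $m=(nh^d)^{1/(1+\delta)}$, $M=m^\delta$ and $n\le2^J<2n$. In Lemma 3.2 take $d\nu=u^{-2}dx\,du$ on $O\times(0,M)$, with $\chi_t=e^{iu\xi_t(x)}$ for $t<n$ and $\chi_t=1$ otherwise. Since

$$\int_0^M|1-e^{iuz}|^2u^{-2}du\le\min(\pi|z|,Mz^2),$$

the hypothesis of that lemma holds with the function $l\mapsto C\min(1,l/m)$. Summing over the levels gives

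$$\int|\varphi_J-\varphi_0|\,d\nu\le C\sum_{r\ge0}\alpha(2^r)\min(1,2^r/m)\le Cm^{-\delta}.$$

The function $\varphi_0$ is the characteristic function of $\sum_t\xi_t(x)$ under independence. Hence $\int(1-\operatorname{Re}\varphi_0)\,d\nu\le CM/(nh^d)=C/m$. Now use

$$|z|\le\frac2M+\frac2\pi\int_0^M(1-\cos uz)\,u^{-2}du.$$

It follows that $E\|\hat f_n-E\hat f_n\|_1\le C(nh^d)^{-\delta/(1+\delta)}$. Taylor's formula bounds the bias by $Ch^s$, which proves (2.3).

*Lower bound.* We use a hypercube argument of Assouad's type. Divide $[0,1]^d$ into $N^d$ equal cubes $c$ with lower corners $z_c$. Fix smooth densities $g_0,g_1$ with disjoint compact supports in $(0,1)^d$. For $\sigma\in\{0,1\}^{N^d}$, put

$$g^\sigma(x)=\sum_cg_{\sigma_c}(N(x-z_c)).$$

This density gives mass $N^{-d}$ to every cube.

Let $m=\lfloor(bN^s/2)^{1/\delta}\rfloor$. Mark each time independently with probability $N^{-s}/m$, and attach to each mark an independent draw from $g^\sigma$. Let $X_t$ be the draw attached to the latest mark in $(t-m,t]$. If there is no such mark, let $X_t$ be a fresh draw from $g_0$.

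The marginal density is $(1-\varepsilon)g_0+\varepsilon g^\sigma$, with $N^{-s}/2\le\varepsilon\le N^{-s}$. It belongs to $\mathcal F$ when $L$ is large enough. Clearly $\alpha(k)=0$ for $k\ge m$. Resampling all variables attached to times $t\le0$ changes $(X_t)_{t\ge1}$ with probability at most $2N^{-s}$. Thus $\alpha(k)\le2N^{-s}\le bk^{-\delta}$ for $1\le k<m$.

Take $N=\lceil C'n^{\delta/((1+\delta)s+\delta d)}\rceil$ with $C'$ large. The expected number of marks in $(1-m,n]$ is then at most $N^d/2$. Give $\sigma$ the uniform prior, and reveal these marks, their draws and the fresh draws. Each cube containing no marked draw still has a uniformly distributed $\sigma_c$. By the triangle inequality, it contributes at least $\varepsilon N^{-d}$ to the conditional risk of any estimator. The Bayes risk is therefore at least $N^{-s}/4$, which has the order in (2.3). ∎

**Proof of Corollary 2.5.** When $F_n(x)<1$,

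$$\int_{-\infty}^x|\hat H-H|\le\frac{\|\hat f_T-f\|_1}{1-F_n(x)}+\frac{\|F_n-F\|_\infty}{(1-F_n(x))(1-F(x))}.$$

Apply Theorem 2.1 and the Glivenko–Cantelli theorem for ergodic sequences. ∎

## 4 Conclusions

For $L^1$ consistency of kernel estimators, $n$ strongly mixing observations are worth at least $n\exp(-C_0A_n)$ independent ones. Over sequences with a given regular rate, the worst case has this form, up to the constant in the exponent. In particular, convergence of $\sum\alpha(k)/k$ permits all of Devroye's bandwidths, for the ordinary estimator and for its Cauchy-transformation versions. We have not determined the best constant in the exponent, or whether regularity of the rate can be dropped from Theorem 2.2.
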